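# From Independent Tolerances to Default Conclusions: Lower Bounds for Random Worlds on Propositional Defaults

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random-worlds method of Bacchus, Grove, Halpern, and Koller, a default bounds the proportion of exceptions by a small tolerance. A conclusion is drawn if its probability tends to 1 as the tolerances vanish. When propositional defaults share one tolerance, the method reduces to the maximum-entropy system of Goldszmidt, Morris, and Pearl. We study the case in which each default has its own tolerance. All our results concern finite consistent sets of propositional defaults and propositional queries.

Let $1/X$ be the largest tolerance. If the smallest must be at least $X^{-o(X)}$, the conclusions are exactly those of skeptical c-inference, and this threshold is sharp. Beyond it lies an infinite strict hierarchy. For every $k\ge1$, there are $5k+5$ defaults and a conclusion that can be defeated, but only by tolerances more than $k$ exponentials apart. For $n$ defaults, $2n+1$ exponentials always suffice. The consequence problem is hard for the universal theory of the reals, even when the full truth table is part of the input. It is nevertheless decidable, and its answer depends only on which patterns of verified and falsified rules are logically possible.

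## 1 Introduction

Suppose that an agent reasons about birds using three defaults: birds typically fly, penguins typically do not fly, and birds typically do not swim. It learns that Tweety does not fly, and that Tweety swims just in case he is a penguin. Should it conclude that Tweety does not swim? It seems so. He violates the first default either way, and swimming would make him violate the third as well.

The *random-worlds method* [BGHK96] answers such questions by counting models. Each default says that the proportion of exceptions is at most some tolerance $\tau_i$. One computes the fraction of models of size $N$ in which the conclusion holds, lets $N$ grow, and then lets the tolerances go to zero. If all the tolerances are the same, the result is the system of Goldszmidt, Morris, and Pearl, whose computational techniques then become available [BGHK96, Theorem 6.1]. But a common tolerance produces anomalies. Bacchus et al. therefore give each default its own, unless the tolerances are known to be equal.

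How much of the reduction to a familiar default system survives this change? We show that it survives up to a precise point. As long as the tolerances are not too far apart, random worlds agrees with *skeptical c-inference*. However, the definition quantifies over all ways of going to zero. When one tolerance is factorially smaller than another, an individual can receive a large reward simply for conforming to a default. For this reason, random worlds does not conclude that Tweety cannot swim (Example 4.4).

Our main results measure this effect for consistent propositional rule sets.

- Defeating a conclusion from $n$ defaults can require tolerances separated by a tower of exponentials of height $\Omega(n)$. Height $O(n)$ always suffices (Theorems 4.6 and 4.7).
- The relative strengths at which a conclusion fails can be the solution set of a prescribed system of polynomial equations in a box. Hence the consequence problem is hard for the universal theory of the reals (Theorem 5.1 and Corollary 5.2).

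The main tool is a stability theorem: independent tolerances can absorb any bounded error in the equations for maximum entropy. It also implies that the consequence problem is decidable, and that its answer is unchanged by refining the vocabulary.

Section 2 reviews earlier work, and Section 3 sets up the formalism. Section 4 contains the stability theorem, the threshold, and the towers. Section 5 treats computation, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Default reasoning

### 2.1 Rules and rankings

Fix finitely many propositional letters, and let $\Omega$ be the set of truth assignments, or *atoms*. An atom *verifies* the rule $B\to C$ if it satisfies $B\wedge C$, and *falsifies* it if it satisfies $B\wedge\neg C$. An *instance* consists of rules $\mathcal R=\{r_1,\dots,r_n\}$ and one further rule $q$, the *query*. We write $V_i,F_i$ for the sets of atoms that verify and falsify $r_i$, and similarly $V_q,F_q$.

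Two assumptions hold throughout. First, all these sets are nonempty. Second, $\mathcal R$ is *consistent* in the sense going back to Adams [Ada75]: the rules can be ordered so that each is verified by an atom that falsifies only earlier rules. An instance is *explicit* if it is given by its full truth table.

For $\eta\in[0,\infty)^n$ and nonempty $S\subseteq\Omega$, put
$$\kappa_\eta(S)=\min_{\omega\in S}\ \sum_{i:\,\omega\in F_i}\eta_i .$$
An integer vector $\eta$ is a *c-representation* if $\kappa_\eta(V_i)<\kappa_\eta(F_i)$ for all $i$ [Ker01]. The query follows by *skeptical c-inference* if $\kappa_\eta(V_q)<\kappa_\eta(F_q)$ for every c-representation [BEK16]. On explicit instances this problem is in coNP. To find a counterexample, guess the atoms attaining the minima and solve a linear program.

### 2.2 Discussion

Rankings of this additive kind have long been tied to maximum entropy. Goldszmidt, Morris, and Pearl [GMP93] derive them for a common tolerance $\epsilon$, and Bourne and Parsons [BP99] for tolerances $\epsilon^{k_i}$. The same connection motivated c-representations. Thus the agreement with c-inference at polynomial rates is to be expected; what we add is the point at which it ends. Weydert [Wey95] studies entropy maximization under infinitesimal bounds and compares it with random worlds on benchmark patterns.

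Eiter and Lukasiewicz [EL00] classify the complexity of the main conditional systems, including ranking versions of maximum entropy. These systems all lie within the second level of the polynomial hierarchy. Grove, Halpern, and Koller [GHK94] connect random worlds with maximum entropy and give conditions under which the limit over tolerances can be avoided. To our knowledge, it was not known whether that limit can be decided for independent tolerances, or how far apart the tolerances have to be taken.

## 3 The formalism

### 3.1 Degrees of belief

Read each letter as a unary predicate. If $r_i$ is $B_i\to C_i$ and $q$ is $B\to C$, the corresponding knowledge base is
$$\mathit{KB}\;=\;B(c)\wedge\bigwedge_{i=1}^n \|C_i(x)\mid B_i(x)\|_x\approx_i 1 .$$
The $i$th statistical assertion says that at most a fraction $\tau_i$ of the $B_i$'s fail to be $C_i$'s. Note that the subscripts are distinct. Let $\Pr_N^{\vec\tau}(C(c)\mid \mathit{KB})$ be the fraction of models of $\mathit{KB}$ on $\{1,\dots,N\}$ that satisfy $C(c)$. The *degree of belief* is its limit, first as $N\to\infty$ and then as $\vec\tau\to\vec0$. We write $\mathcal R\mathrel{|\!\sim}_{rw}q$ if the degree of belief is 1.

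The inner limit is a maximum-entropy computation. Parts (a) and (b) below are standard; compare [GHK94]. We write $1_S$ for the indicator of $S$, and $w(S)$ for $\sum_{\omega\in S}w(\omega)$. Constants in asymptotic notation may depend on the instance and on the sequence under discussion.

**Proposition 3.1.** *Let $\vec\tau\in(0,1)^n$ and $t_i=\tau_i/(1-\tau_i)$.*

*(a) There are $\lambda_i\ge0$ such that, with $\nu_i=t_i\lambda_i$, the weights $w:\Omega\to(0,\infty)$ given by*
$$\ln w=\sum_i(\nu_i1_{V_i}-\lambda_i1_{F_i})\tag{1}$$
*satisfy*
$$w(F_i)\le t_i\,w(V_i),\quad\text{with equality if }\lambda_i>0.\tag{2}$$

*(b) For any such weights, $\lim_{N}\Pr_N^{\vec\tau}(C(c)\mid\mathit{KB})=w(V_q)/w(V_q\cup F_q)$.*

*(c) As $\vec\tau\to\vec0$, any such $\lambda_i$ are $O(\ln(1/\tau_{\min}))$.*

**Proof.** See the appendix. ∎

We call $\lambda_i$ the *penalty* of $r_i$ and $\nu_i$ its *bonus*. Ranking approaches keep the penalties and discard the bonuses.

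### 3.2 Refutations and their height

A *refutation* is a sequence of tolerance vectors tending to $\vec0$ along which $w(V_q)=O(w(F_q))$. We suppress the index of the sequence. By Proposition 3.1, $\mathcal R\mathrel{|\!\sim}_{rw}q$ holds exactly when there is no refutation.

**Definition 3.2.** Let $X=1/\tau_{\max}$, and let $\exp_h$ be the $h$-fold iterate of $\exp$. A sequence has *height at most $h$* if eventually $1/\tau_{\min}\le\exp_h(X)$. We write $\mathcal R\mathrel{|\!\sim}_h q$ if there is no refutation of height at most $h$.

These relations shrink as $h$ grows, and all of them contain $\mathrel{|\!\sim}_{rw}$. At height 0 the tolerances are equal, so $\mathrel{|\!\sim}_0$ is the system of [GMP93].

## 4 Properties of independent tolerances

### 4.1 Stability

The system (1)–(2) is hard to solve exactly, since the bonuses depend on the weights that they help determine. Fortunately, we need not solve it. For any positive weights $w$ and any $\lambda\ge0$, put
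$$t_i(w)=\frac{w(F_i)}{w(V_i)},\qquad \Phi(w,\lambda)=\ln w+\sum_i\lambda_i\bigl(1_{F_i}-t_i(w)1_{V_i}\bigr).$$
If $\Phi=0$, then (1) and (2) hold with $t_i=t_i(w)$. Conversely, (1) and (2) imply $\Phi=0$ and $t_i(w)\le t_i$. Call a sequence of pairs $(w,\lambda)$ an *approximate refutation* if
$$t_i(w)\to0\text{ for all }i,\qquad \Phi(w,\lambda)=O(1),\qquad w(V_q)=O(w(F_q)).$$

**Theorem 4.1.** *Every approximate refutation has a subsequence along which there is a refutation with $\tau_i=\Theta(t_i(w))$ for all $i$.*

**Proof.** See the appendix. ∎

Random worlds is in general sensitive to the choice of vocabulary, and [BGHK96, Section 7.2] asks for classes of queries that are not. We obtain one. The *pattern* of an atom records, for each rule and for the query, whether the atom verifies it, falsifies it, or does neither.

**Corollary 4.2.** *Whether $\mathcal R\mathrel{|\!\sim}_{rw}q$ holds depends only on the set of patterns that occur, and not on how many atoms have each pattern.*

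**Proof.** Take two instances with the same patterns, and a refutation for the first. Spread the total weight of each pattern evenly over the corresponding atoms of the second. This preserves every $t_i(w)$ and the ratio $w(V_q)/w(F_q)$, and changes the logarithms of the weights by constants. Now apply Theorem 4.1. ∎

### 4.2 Random worlds and c-inference

**Theorem 4.3.** *(a) If $q$ follows by skeptical c-inference, then no refutation has $\ln(1/\tau_{\min})=o(X\ln X)$.*

*(b) Otherwise, there is a refutation with $\tau_i=\Theta(\epsilon^{k_i})$, where $\epsilon\to0$ and the $k_i$ are positive integers.*

*In particular, $\mathrel{|\!\sim}_1$ is skeptical c-inference.*

**Proof.** (a) Let $P$ be the set of real $\eta\ge0$ with $\kappa_\eta(F_i)-\kappa_\eta(V_i)\ge1/2$ for all $i$. It is a finite union of closed rational polyhedra, on each of which $g(\eta)=\kappa_\eta(F_q)-\kappa_\eta(V_q)$ is linear. If $g\le0$ at some point of $P$, then this happens at a rational point, and a multiple of that point is a c-representation contradicting the hypothesis. So $g>0$ on $P$. A linear function bounded below on a polyhedron attains its infimum, so $g$ is bounded away from 0 on $P$.

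Now take a refutation as in (a). By Proposition 3.1(c), all bonuses are $o(\ln X)$. Hence $\ln w(S)=-\kappa_\lambda(S)+o(\ln X)$ for every nonempty $S$. By (2), $\eta=\lambda/\ln X$ eventually lies in $P$. But $w(V_q)=O(w(F_q))$ gives $g(\eta)\le o(1)$, a contradiction.

(b) Take a c-representation $\eta$ with $\kappa_\eta(F_q)\le\kappa_\eta(V_q)$. Put $\lambda=\eta\ln(1/\epsilon)$ and $w(\omega)=\epsilon^{\kappa_\eta(\{\omega\})}$. Then $t_i(w)=\Theta(\epsilon^{k_i})$ with $k_i\ge1$, so $t_i(w)\lambda_i\to0$. This is an approximate refutation, and Theorem 4.1 applies. ∎

The example from the introduction shows that $o$ cannot be replaced by $O$ in part (a).

**Example 4.4.** In a domain of birds, let $r_1,r_2,r_3$ be
$$\mathit{true}\to\mathit{Fly},\qquad \mathit{Penguin}\to\neg\mathit{Fly},\qquad \mathit{true}\to\neg\mathit{Swims},$$
and let $q$ be $\neg\mathit{Fly}\wedge(\mathit{Penguin}\Leftrightarrow\mathit{Swims})\to\neg\mathit{Swims}$. Every c-representation has $\kappa_\eta(F_q)-\kappa_\eta(V_q)=\eta_3>0$, so $q$ follows by c-inference.

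On the other hand, the three constraints in (2) give, for small tolerances,
$$\lambda_1+\nu_1\ge\ln(1/t_1),\qquad \lambda_2+\nu_2\ge\lambda_1+\nu_1,\qquad \lambda_3+\nu_3=\ln(1/t_3).$$
Since $\nu_2=\tau_2(\lambda_2+\nu_2)$, we get
$$w(F_q)/w(V_q)=t_3e^{\nu_2}\ge t_3\,t_1^{-\tau_2}.$$
For $\tau_2=\tau_3=1/X$ and $t_1=X^{-2X}$, this exceeds $X$. Along this sequence, the probability that Tweety swims tends to 1. ∎

### 4.3 Towers of tolerances

Example 4.4 works because a bonus is the product of a penalty and a tolerance. Our lower bounds come from a lemma that lets us compute with such products.

A *scale system* consists of a finite set of indices, partitioned into *blocks*, and a finite nonempty set of *tests*. A block $G$ owns the symbol $L_G$ and the symbols $\lambda_i,\nu_i$ for $i\in G$. A test is a signed sum of symbols, no two of which belong to the same block. If $G=\{i\}$, we write $L_i$ for $L_G$.

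**Lemma 4.5.** *From a scale system with $p$ indices, $b$ blocks, and $s$ tests, one can construct in polynomial time an explicit instance with $p+2b+s+2$ rules, including one for each index, such that the following hold.*

*(a) Along any refutation, let $\lambda_i,\nu_i$ be the penalty and bonus of rule $i$. There are values $L_G\to\infty$ such that every test tends to $+\infty$, and $\nu_i=(1+o(1))e^{-L_G}\lambda_i$ for $i\in G$. If $G=\{i\}$, then also $\ln(1/\tau_i)=L_i+o(1)$.*

*(b) Conversely, take a sequence of values such that $L_G\to\infty$, every test tends to $+\infty$, and $\lambda_i\ge2L_G$ and $\nu_i=e^{-L_G}\lambda_i$ for $i\in G$. Let $K=\sum_i\lambda_i$, and let $\ell$ be the least of the $L_G$ and the test values. Then, along a subsequence, there is a refutation with*
$$\ln(1/\tau_i)=L_G+O(1)\ \ (i\in G),\qquad \tau_{\max}=O(e^{-\ell}),\qquad \ln(1/\tau_{\min})=O(K).$$

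**Proof.** See the appendix. ∎

**Theorem 4.6.** *For every $k\ge1$, there is an explicit instance with $5k+5$ rules for which $\mathcal R\mathrel{|\!\sim}_kq$ holds and $\mathcal R\mathrel{|\!\sim}_{k+1}q$ fails.*

**Proof.** Take singleton blocks $\{0\},\dots,\{k\}$ and, for each $j<k$, the two tests $\nu_j$ and $L_{j+1}-\lambda_j$. Lemma 4.5 gives $5k+5$ rules.

Along a refutation, the first test gives $\tau_j\lambda_j\to\infty$. The second then gives, eventually,
$$\ln(1/\tau_{j+1})>\lambda_j>1/\tau_j .$$
Hence $1/\tau_k>\exp_k(1/\tau_0)\ge\exp_k(X)$, so no refutation has height at most $k$.

For the other claim, let $\rho\to\infty$ and put
$$L_0=\ln\rho,\qquad \lambda_j=e^{2L_j},\quad L_{j+1}=2\lambda_j\quad(j<k),\qquad \lambda_k=2L_k.$$
Lemma 4.5(b) applies with $\ell=\ln\rho$ and $K\le\exp_{k-1}(O(\rho^2))$. The resulting refutation has $\rho=O(X)$, so eventually $1/\tau_{\min}\le\exp_k(O(X^2))\le\exp_{k+1}(X)$. ∎

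Thus no fixed height captures random worlds. The linear growth in Theorem 4.6 is optimal up to a constant factor.

**Theorem 4.7.** *For instances with $n$ rules, $\mathcal R\mathrel{|\!\sim}_{rw}q$ if and only if $\mathcal R\mathrel{|\!\sim}_{2n+1}q$.*

**Proof.** See the appendix. ∎

## 5 Computational issues

Bacchus et al. suggest settling conflicts between defaults by specifying the relative sizes of their tolerances. One might hope that the relevant conditions on the *strengths* $\ln(1/\tau_i)$ are comparisons of sums, as they are for rankings. In fact they can be nonlinear, in a manner reminiscent of Mnëv's universality theorem [Mnë88].

**Theorem 5.1.** *Let $E$ be a finite system of equations of the forms $y_a+y_b=y_c$ and $y_ay_b=y_c$, in unknowns $y_1,\dots,y_m$ and the constant $y_0=1$. One can construct in polynomial time an explicit instance, with distinguished rules $0,\dots,m$, such that:*

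*(a) Along every refutation, the vectors $(\ln\tau_a/\ln\tau_0)_{a=1}^m$ are bounded, and all their limit points are solutions of $E$ in $[1/2,2]^m$.*

*(b) Every such solution is the limit of these vectors along a refutation of height at most 2.*

**Proof.** Take singleton blocks $\{a\}$ and $\{a'\}$ for $0\le a\le m$, and one more singleton block $\{*\}$. Let $A\doteq B$ abbreviate the two tests $A-B+\nu_*$ and $B-A+\nu_*$. Impose $L_0-\lambda_*$, impose $L_a\doteq L_{a'}$ for all $a$, and for $a\ge1$ impose the range tests
$$L_a+L_{a'}-L_0+\nu_*,\qquad L_0+L_{0'}-L_a+\nu_* .$$
For an equation $y_a+y_b=y_c$, impose $L_a+L_{b'}\doteq L_c$, cancelling $L_a$ if $a=c$. For an equation $y_ay_b=y_c$, add two new blocks $\{i,j\}$ and $\{k,l\}$. Impose the test $\nu_i-\lambda_*$, together with
$$\lambda_i\doteq L_a,\quad\lambda_j\doteq L_c,\quad\lambda_k\doteq L_0,\quad\lambda_l\doteq L_b,\quad\nu_i\doteq\nu_k,\quad\nu_j\doteq\nu_l .$$
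Now apply Lemma 4.5.

(a) Along a refutation, $A\doteq B$ eventually gives $|A-B|\le\nu_*$. Since $\nu_*=t_*\lambda_*$, the tests involving $\lambda_*$ show that this error is $o(L_0)$, and is $o(\nu_i)$ for each product equation. The range tests therefore confine the limit points of $L_a/L_0$ to $[1/2,2]$.

Pass to any subsequence on which all the ratios $L_a/L_0$ converge, say to $y_a$. These are also the limits of $\ln\tau_a/\ln\tau_0$, and they clearly satisfy the additive equations. For a product equation, Lemma 4.5(a) gives
$$\frac{y_c}{y_a}=\lim\frac{\lambda_j}{\lambda_i}=\lim\frac{\nu_j}{\nu_i}=\lim\frac{\nu_l}{\nu_k}=\lim\frac{\lambda_l}{\lambda_k}=y_b .$$

(b) Given a solution, let $\rho\to\infty$. Put $L_a=L_{a'}=y_a\rho^4$ and $\lambda_a=\lambda_{a'}=2L_a$. Put $L_*=\ln\rho$ and $\lambda_*=\rho^2$, so that $\nu_*=\rho$. For a product equation, put
$$(\lambda_i,\lambda_j,\lambda_k,\lambda_l)=(L_a,L_c,L_0,L_b),\qquad L_{\{i,j\}}=\ln(y_a\rho),\qquad L_{\{k,l\}}=\ln\rho.$$
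Then $\nu_i=\nu_k=\rho^3$ and $\nu_j=\nu_l=y_b\rho^3$, and every test is eventually at least $\rho$. Lemma 4.5(b) gives a refutation with the required limit. It has $\rho=O(X)$ and $\ln(1/\tau_{\min})=O(X^4)$, so its height is at most 2. ∎

For example, the equations $y_0+y_0=y_2$ and $y_1y_1=y_2$ give a conclusion that can be defeated only if the ratio of the strengths of two particular defaults tends to $\sqrt2$.

Recall that $\forall\mathbb R$ is the class of problems reducible in polynomial time to the universal theory of the real field. It contains coNP and, as far as we know, has not been placed in the polynomial hierarchy.

**Corollary 5.2.** *The following problems are $\forall\mathbb R$-hard, even on explicit instances: deciding $\mathrel{|\!\sim}_{rw}$, deciding $\mathrel{|\!\sim}_h$ for any fixed $h\ge2$, and deciding whether the degree of belief exists.*

**Proof.** Unsolvability in $[1/2,2]^m$ of systems of equations $y_a=1$, $y_a+y_b=y_c$, and $y_ay_b=1$ is $\forall\mathbb R$-complete [AAM22]. Such systems are covered by Theorem 5.1, since $y_a=1$ can be written $y_0y_0=y_a$. This proves the first two claims.

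In these instances, $L_0\doteq L_{0'}$ forces $\nu_*\to\infty$ along any refutation. With equal tolerances, Proposition 3.1(c) gives $\nu_*\to0$, so the probability of the conclusion tends to 1. Hence the degree of belief exists if and only if it is 1. ∎

One might now suspect that the problem is undecidable. The direct approach would express it in the real exponential field $\mathbb R_{\exp}$, but decidability of that theory is known only conditionally, for instance under Schanuel's conjecture (see [BG26]). Stability lets us avoid this difficulty. Logarithms matter only up to bounded errors, so they can be specified by their derivatives.

**Theorem 5.3.** *Given an instance, it is decidable whether $\mathcal R\mathrel{|\!\sim}_{rw}q$.*

**Proof.** See the appendix. ∎

## 6 Summary

For consistent propositional defaults, the permitted distance between tolerances determines the default logic:

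| Height | Consequence relation |
|---|---|
| $0$ | The system of [GMP93], by [BGHK96] |
| $1$ | Skeptical c-inference; in coNP on explicit instances |
| $2,3,\dots$ | Strictly decreasing; each is $\forall\mathbb R$-hard |
| Unrestricted | Random worlds; $\forall\mathbb R$-hard and decidable; reached at height $\Theta(n)$ in the worst case |

An agent that is willing to assume height 1 keeps every conclusion of random worlds, gains the natural conclusion about Tweety, and can work entirely with rankings.

Some questions remain. We do not know whether the consequence problem for explicit instances lies in $\forall\mathbb R$; our decision procedure gives no useful time bound. The worst-case height lies between roughly $n/5$ and $2n$, and we have not determined the constant. Finally, our stability and decidability results concern degree of belief 1, and do not address intermediate values.

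## Appendix A: Proofs of results

### Proof of Proposition 3.1

A world satisfies the statistical assertions exactly when its vector $p$ of atom proportions lies in the polytope defined by $p(F_i)\le t_ip(V_i)$ for all $i$. Order the rules as in the definition of consistency. Give an atom weight $\delta^j$, where $j$ is the largest index of a rule it falsifies, or 0 if there is none. Then $F_i$ has weight at most $|\Omega|\delta^i$, and $V_i$ has weight at least $\delta^{i-1}$. For small $\delta$, normalizing gives a positive distribution satisfying all the constraints strictly.

It follows that the unique maximum-entropy point $\mu$ of the polytope is positive. Up to normalization, (1) and (2) are its Karush–Kuhn–Tucker conditions, which are necessary and sufficient here. This proves (a), and shows that $w$ is proportional to $\mu$.

The polytope has interior in the simplex, so the feasible vectors with denominator $N$ become dense in it. There are polynomially many of them, and each $p$ accounts for $e^{NH(p)+O(\ln N)}$ interpretations of the predicates, where $H$ is entropy. Thus $p\to\mu$ in probability under the uniform distribution on feasible interpretations. Counting the choices of $c$ gives
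$$\Pr\nolimits_N^{\vec\tau}(C(c)\mid\mathit{KB})=\mathbb E[p(V_q)]\,/\,\mathbb E[p(V_q\cup F_q)],$$
and (b) follows.

For (c), let $\Lambda=\max_i\lambda_i$. If $\lambda_i>0$, then consistency and (2) give
$$t_i\exp\Bigl(-\sum_{j<i}\lambda_j\Bigr)\le t_iw(V_i)=w(F_i)\le|\Omega|\exp(-\lambda_i+nt_{\max}\Lambda).$$
So $\lambda_i\le A+\sum_{j<i}\lambda_j$ for all $i$, where $A=\ln(|\Omega|/t_{\min})+nt_{\max}\Lambda$. Hence $\Lambda\le2^nA$. This proves (c) once $2^nnt_{\max}\le1/2$. ∎

### Proof of Theorem 4.1

All norms are maximum norms. We use a classical fact about weighted least squares [BT90]. If $A$ has full column rank and all $d_j>0$, then the minimizer of $\sum_jd_j(Az-y)_j^2$ is a convex combination of the vectors $A_J^{-1}y_J$, where $J$ ranges over the sets of rows for which $A_J$ is invertible. Consequently, for any fixed $A$, there is a minimizer of norm $O(\|y\|)$, *uniformly in the weights $d_j$*. If the columns are dependent, apply the fact to a maximal independent set of them.

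Pass to a subsequence on which each $\lambda_i$ is bounded or tends to infinity. Replace the bounded ones by 0. We still have $\|\Phi\|\le E$ for a constant $E$. Let $I$ index the remaining penalties, and regard $\Phi$ as a smooth function of $z=(\ln w,(\lambda_i)_{i\in I})$. Sums over $i$ below range over $I$.

*The linearized problem.* Consider any $z$ with $\lambda_i>0$ for $i\in I$, and write $t_i=t_i(w)$ and $\nu_i=t_i\lambda_i>0$. Given $e\in\mathbb R^\Omega$, choose $a,b\in\mathbb R^I$ to minimize
$$\sum_\omega w(\omega)u(\omega)^2+\sum_i\frac{w(V_i)}{\nu_i}\,b_i^2,\qquad\text{where } u=e-\sum_i(a_i1_{F_i}+b_i1_{V_i}).$$
This is a weighted least-squares problem whose matrix does not depend on $z$. So we can arrange that $\|(u,a)\|\le C\|e\|$, with $C$ independent of $z$ and $e$.

Write $\bar u(S)$ for the $w$-weighted mean of $u$ on $S$. The normal equations say that $\bar u(F_i)=0$ and $b_i=\nu_i\bar u(V_i)$. The derivative of $\ln t_i(w)$ in the direction $u$ is $\bar u(F_i)-\bar u(V_i)$. Therefore
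$$
\begin{aligned}
D\Phi(z)(u,a)&=u+\sum_ia_i(1_{F_i}-t_i1_{V_i})-\sum_i\nu_i\bigl(\bar u(F_i)-\bar u(V_i)\bigr)1_{V_i}\\
&=e-\sum_ia_it_i1_{V_i}.
\end{aligned}
$$
If all $t_i\le1/(2nC)$, this is within $\|e\|/2$ of $e$.

*The nonlinear problem.* We finish with a standard argument in the style of Ekeland [Eke74]. Let $z_0$ be a term of the sequence, and consider the closed ball of radius $4CE+1$ around it. For all sufficiently late terms, we have $\lambda_i>0$ and $t_i(w)\le1/(2nC)$ for $i\in I$ throughout this ball. Let $z^*$ minimize
$$g(z)=\|\Phi(z)\|+\|z-z_0\|/(4C)$$
on the ball. Since $g(z^*)\le E$, the point $z^*$ is interior.

Apply the linearized problem at $z^*$ with $e=-\Phi(z^*)$. For small $\epsilon>0$,
$$g\bigl(z^*+\epsilon(u,a)\bigr)\le g(z^*)-\tfrac\epsilon2\|e\|+\tfrac\epsilon4\|e\|+o(\epsilon).$$
Minimality forces $e=0$. Thus $\Phi(z^*)=0$, and the weights $w^*$ at $z^*$ are within constant factors of the original weights. Taking $t_i=t_i(w^*)$ for every rule gives the required refutation. ∎

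### Proof of Lemma 4.5

*The construction.* Besides a rule $i$ for each index, we use rules $m_G$ and $s_G$ for each block $G$, a rule $r_T$ for each test $T$, and two rules $d,d'$. The rule $m_G$ allows the penalties in $G$ to be large. The rules $s_G$ and $r_T$ enforce inequalities, and the query keeps their penalties bounded. The atoms are as follows.

| Atom | Verifies | Falsifies |
|---|---|---|
| $o$ | $d$, $d'$, every $m_G$ | nothing |
| $v_G$ | the rules in $G$ | $m_G$ |
| $f_G$ | $s_G$ | the rules in $G$ |
| $v_T$ | $r_T$ | $d$, every $s_G$ |
| $f_T$ | nothing | $r_T$, $d$, every $s_G$ |
| $v_q$ | $q$ | $d'$ |
| $f_q$ | nothing | $q$, $d'$, every $r_T$, every $s_G$ |

Call the atoms $v_T$ and $f_T$ *probes*. Each term of $T$ adds to their entries:

- For $+\lambda_i$, the atom $f_T$ falsifies $i$.
- For $+\nu_i$, the atom $v_T$ verifies $i$.
- For $+L_G$, the atom $v_T$ verifies the rules in $G$ and falsifies $m_G$, while $f_T$ falsifies the rules in $G$.
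- For a negative term, the roles of $v_T$ and $f_T$ are exchanged.

These entries do not conflict, because the terms of $T$ belong to distinct blocks.

Encode the atoms using logarithmically many letters, and let unused atoms verify and falsify nothing. A rule with sets $V,F$ is then the formula $(V\vee F)\to V$, with each set written as a disjunction of atoms. The following order witnesses consistency: first $d$, $d'$, and the $m_G$; then the indexed rules; then the $s_G$; and last the $r_T$.

*Part (a).* Along a refutation, $w(f_q)/w(v_q)$ is bounded away from 0. By (1), the penalties of all the $r_T$ and $s_G$ are therefore bounded, and their bonuses tend to 0. Define
$$L_G=\sum_{i\in G}(\lambda_i+\nu_i)-\lambda_{m_G}.\tag{3}$$
With these values, the construction gives
$$\ln w(v_T)-\ln w(f_T)=T+\lambda_{r_T}+\nu_{r_T}.$$
By (2) for $r_T$, the left side tends to $+\infty$. Hence so does $T$.

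By (2) for $s_G$, the probes have total weight $o(w(f_G))$. So for $i\in G$,
$$w(F_i)=(1+o(1))w(f_G),\qquad w(V_i)=w(v_G)+o(w(f_G)).$$
Now (2) for rule $i$ implies $w(f_G)=o(w(v_G))$. It follows that
$$w(F_i)/w(V_i)=(1+o(1))\,w(f_G)/w(v_G)=(1+o(1))\,e^{-L_G},$$
and that $L_G\to\infty$. By (2), $\nu_i=\lambda_iw(F_i)/w(V_i)$ whether or not $\lambda_i$ vanishes, which gives the claim about $\nu_i$. If $G=\{i\}$, then (3) forces $\lambda_i>0$ eventually. Equality then holds in (2), so $\ln(1/\tau_i)=L_i+o(1)$.

*Part (b).* Let $K_G=\sum_{i\in G}\lambda_i$. Define $\lambda_{m_G}$ by (3), so that $0\le\lambda_{m_G}\le2K_G$. Put $\lambda_d=10K$ and $\lambda_{d'}=20K$, and give every $r_T$ and $s_G$ penalty 0. Define $w$ by (1), using the given $\nu_i$ for the indexed rules and bonus 0 for all other rules. Then
$$w(o)=1,\qquad w(f_G)=e^{-K_G},\qquad w(v_G)=e^{L_G-K_G},\qquad w(v_q)=w(f_q)=e^{-20K},$$
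and every probe has weight between $e^{-13K}$ and $e^{-9K}$. Hence:

- For $i\in G$, we have $t_i(w)=e^{-L_G}(1+O(e^{-8K}))$, so $t_i(w)\lambda_i-\nu_i\to0$.
- For $m_G$, the ratio $t(w)$ is $O(e^{-K_G/2})$, and the penalty is at most $2K_G$.
- For $d$ and $d'$, the ratio is $O(e^{-9K})$, and the penalty is $O(K)$.
- For $s_G$ the ratio is $O(e^{-8K})$, and for $r_T$ it is $e^{-T}+O(e^{-7K})$. Both have penalty 0.

Thus $\Phi(w,\lambda)\to0$, and every ratio is $O(e^{-\ell})$. Every ratio is also at least $e^{-O(K)}$, since $\ln w=O(K)$. As $w(v_q)=w(f_q)$, we have an approximate refutation, and Theorem 4.1 completes the proof. ∎

### Proof of Theorem 4.7

Let $\mathcal H$ be the field of germs at $+\infty$ of functions definable with parameters in $\mathbb R_{\exp}$, and let $x$ be the identity germ. By o-minimality [Wil96], $\mathcal H$ is closed under differentiation, each of its elements has a limit in $[-\infty,\infty]$, and it is an elementary extension of $\mathbb R_{\exp}$ (see [DMM94]).

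We use the following case of Wilkie's desingularization theorem [Wil96, Theorem 5.1]. Let $M$ be a Noetherian ring of definable smooth functions on $\mathcal H^r$ that contains the integer polynomials and is closed under partial derivatives. If $f\in M$ has a zero, then it has a zero that is a nonsingular solution of some system $f_1=\dots=f_r=0$ with all $f_j\in M$.

Suppose that a refutation exists. Then there is a real $\delta>0$ such that, for every real $x>0$, the following system has a solution $(\lambda,\nu)$, where $w$ is given by (1):
$$\lambda_i\ge0,\qquad \nu_iw(V_i)=\lambda_iw(F_i),\qquad x\,w(F_i)\le w(V_i),\qquad \delta\,w(V_q)\le w(F_q).\tag{4}$$
So (4) has a solution in $\mathcal H$. Any such solution is a tuple of germs, and yields a refutation with $t_i=t_i(w)$ and $X\ge x$. We must find one that does not grow too fast.

Turn the inequalities into equations by introducing squares of new unknowns $\sigma$, and let $f$ be the sum of the squares of all the equations. Apply Wilkie's theorem with
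$$M=\mathbb R(x)[\lambda,\nu,\sigma,e^{-\lambda},e^{\nu}].$$
Let $z=(\lambda,\nu,\sigma)$ be the resulting zero, and let $\mathcal K=\mathbb R(x)(z,e^{-\lambda},e^\nu)\subseteq\mathcal H$.

Differentiating $f_j(z)=0$ with respect to $x$ and inverting the Jacobian shows that $z'$ has coordinates in $\mathcal K$. So $\mathcal K$ is closed under differentiation. Next, let $D$ be a derivation of $\mathcal K$ over $\mathbb R(x)$ that satisfies the $2n$ linear conditions $De^{-\lambda_i}=-e^{-\lambda_i}D\lambda_i$ and $De^{\nu_i}=e^{\nu_i}D\nu_i$. The same Jacobian shows that $Dz=0$, and hence $D=0$. The space of derivations over $\mathbb R(x)$ therefore has dimension at most $2n$. That is, $\mathcal K$ has transcendence degree at most $2n$ over $\mathbb R(x)$.

We conclude with Rosenlicht's rank argument [Ros83]. Let $g_0=1/\tau_i\in\mathcal K$. As long as $g_j$ exceeds every power of $x$, put $g_{j+1}=g_j'/g_j\in\mathcal K$. For every $\epsilon>0$, the germ $g_j^{-\epsilon}$ tends to 0. Its derivative $-\epsilon g_{j+1}g_j^{-\epsilon}$ has a limit, which must also be 0. Hence $g_{j+1}=o(g_j^\epsilon)$ for every $\epsilon>0$.

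If $g_0,\dots,g_{k-1}$ all exceed every power of $x$, then distinct monomials in $x,g_0,\dots,g_{k-1}$ have distinct orders of growth. These germs are then algebraically independent over $\mathbb R$. So the process stops at some $k\le2n$, with $g_k\le x^{O(1)}$. Integrating $k$ times gives $g_0\le\exp_k(x^{O(1)})$, which is eventually at most $\exp_{2n+1}(X)$. This holds for every $i$, so the refutation has height at most $2n+1$. The other direction is immediate. ∎

### Proof of Theorem 5.3

Let $\mathbb T$ be the ordered differential field of logarithmic-exponential transseries. Its field of constants is $\mathbb R$, and $(\ln f)'=f'/f$ for $f>0$. We use three published facts:

1. With its exponential, $\mathbb T$ is an elementary extension of $\mathbb R_{\exp}$ [DMM97].
2. $\mathcal H$ embeds in $\mathbb T$ as an ordered differential field over $\mathbb R$ [DMM97].
3. The first-order theory of $(\mathbb T,+,\cdot,<,{}')$ is decidable [ADH17, Chapter 16].

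An element of $\mathbb T$ is *bounded* if its absolute value is below some constant, and *infinitesimal* if it is below every positive constant. Both notions are definable in the structure in fact 3. So we can effectively write a sentence of that structure asserting that there are $w(\omega)>0$, $\lambda_i\ge0$, and bounded $\theta(\omega)$ such that every $t_i(w)$ is infinitesimal, $w(V_q)/w(F_q)$ is bounded, and, at every atom,
$$\frac{w'}{w}+\Bigl(\sum_i\lambda_i\bigl(1_{F_i}-t_i(w)1_{V_i}\bigr)\Bigr)'=\theta'.$$
It suffices to show that this sentence is true exactly when a refutation exists.

If a refutation exists, then (4) has a solution in $\mathcal H$. This solution has $\Phi=0$, so it satisfies the displayed equation with $\theta=0$. By fact 2, the sentence holds in $\mathbb T$.

Conversely, suppose that the sentence holds. Then $\Phi(w,\lambda)-\theta$ has derivative 0, so $\Phi(w,\lambda)$ is bounded. Choose a real $E$ with $\|\Phi\|\le E$ and $w(V_q)\le E\,w(F_q)$. By fact 1, for every real $\epsilon>0$ there are real $w>0$ and $\lambda\ge0$ satisfying these two bounds and $t_i(w)<\epsilon$ for all $i$. These form an approximate refutation, and Theorem 4.1 gives a refutation. ∎
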